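# What does Throwing Away Data Cost in Worst-Group Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhuri, Ahuja, Arjovsky and Lopez-Paz showed that discarding majority examples can lower the worst-group error of the maximum-margin classifier, sometimes far below the PAC rate $1/m$ for $m$ minority examples. We determine how far any linear learner can go in their model, where the groups are translates of one spherically symmetric distribution on $\mathbb R^d$. Given $p$ majority examples and a bound $\varepsilon$ on the best achievable error, the minimax worst-group error has order
$$\varepsilon+m^{-(d+1)/2}+p^{-1}m^{-(d-1)/4}$$
for every $d\ge2$, with no assumption on the tails. On separable distributions, balancing therefore lowers the best exponent from $(d+1)/2$ to $(d+3)/4$. The maximum-margin classifier cannot beat exponent $1$, whatever its subsampling rate and bias. When no bound $\varepsilon$ is available, the best exponent is $(d+3)/4$ for every $p$, and throwing away data is minimax optimal.

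## 1 Introduction

Subsampling the large groups of an imbalanced dataset is hard to beat in practice (Idrissi et al., 2022). Chaudhuri et al. (2022) gave a geometric reason. A large sample reaches further into its tails than a small one, and so pushes the maximum-margin classifier towards the minority. Balancing removes this effect for Gumbel-type tails, such as Gaussian ones, and brings no comparable gain for Weibull-type distributions, such as uniform ones.

Their analysis also gives surprisingly small errors. For one-dimensional Gaussian classes with $p$ majority and $m\gtrsim\sqrt p$ minority examples, subsampling reaches worst-class error $O(1/p)$ when the best classifier does. A PAC bound would give only $O(1/m)$. These results compare two ways of training one classifier. They leave open how small the error can be, whether the tail type limits it, and whether the discarded examples were useful.

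This work answers these questions in their multivariate model, for both imbalanced classes and imbalanced groups. Table 1 shows the outcome.

| Learner | Error beyond $O(\text{best error})$ |
|---|---|
| Maximum margin, any subsampling rate, best bias | $\Omega(m^{-1})$ |
| Optimal, best error unknown, balanced data or all data | $\Theta(m^{-(d+3)/4})$ |
| Optimal, best error known to be $0$, balanced data | $\Theta(m^{-(d+3)/4})$ |
| Optimal, best error known to be $0$, all data | $\Theta(m^{-(d+1)/2})$ |

*Table 1: Worst-case rates for fixed $d\ge2$, fixed confidence and $p\ge m^{(d+3)/4}$.*

Our lower bounds hide a thin spherical shell of mass around each group. The matching learners estimate the center of a group by a point that is surrounded by its own farthest examples. Such an estimate can be inaccurate only when the tail falls slowly, and then the inaccuracy does little harm.

**Contributions.** After fixing the model (Section 2) and introducing this estimator (Section 3), we prove the following.

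- We find the minimax error up to constants depending only on $d$, including its dependence on the confidence (Theorem 1). On separable distributions the majority can be thinned to order $m^{(d+3)/4}$ at no cost in rate, and no further.
- Adapting to an unknown best error has a polynomial price, and it removes the advantage of the extra majority examples (Theorem 2).
- To reach error $O(\varepsilon)$, order $d\,\varepsilon^{-2/(d+1)}$ minority examples are necessary and sufficient, with constants independent of the dimension (Theorem 3).
- The maximum-margin classifier misses these rates on every Weibull-type distribution whose classes touch, and on a Gumbel-type distribution too (Theorem 4).

## 2 Our learning setup

Let $d\ge2$ and $\beta=(d-1)/2$. Let $D$ be an unknown spherically symmetric distribution on $\mathbb R^d$ with no atom at $0$, and let $D(z)$ be its translate centered at $z$. We assume neither a density nor any moments. Throughout, $p\ge m$.

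**Imbalanced classes.** We observe $p$ negative examples from $D(-u)$ and $m$ positive examples from $D(v)$. The vectors $u,v$ are unknown, and $\mu=(u+v)/2\neq0$. Chaudhuri et al. place the midpoint of the classes at the origin, but their learners do not use this fact. We leave the midpoint unknown, since otherwise a reflection would turn majority examples into minority examples.

**Imbalanced groups.** The group with label $y$ and attribute $a$, both in $\{\pm1\}$, has distribution $D(y\mu+a\psi)$. Here $\mu\perp\psi$ are unknown and nonzero. Put $u=\mu+\psi$ and $v=\mu-\psi$. We observe $p$ examples from each of $D(\pm u)$ and $m$ from each of $D(\pm v)$, with their group labels.

**Errors and margins.** A learner is any rule, possibly randomized, that outputs a linear classifier $\theta(x)=w^\top x+b$ with $\|w\|=1$. We write $\mathbf{err}$ for its worst-class or worst-group error, and $\mathbf{opt}$ for the smallest error of a linear classifier. Set
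$$r=\|\mu\|,\qquad T(t)=\Pr_{Z\sim D}(Z_1>t).$$
A group with label $y$ and center $z$ has *margin* $y\theta(z)$, and its error is $T(y\theta(z))$. Let $\gamma$ and $\gamma'$ be the margins at the centers $-u$ and $v$. In both settings,
$$\gamma+\gamma'=2w^\top\mu\le2r,\qquad \mathbf{err}\ge\max\{T(\gamma),T(\gamma')\}\ge T(w^\top\mu).\tag{1}$$
The weight $\mu/r$ with a suitable bias makes every margin equal to $r$. Hence $\mathbf{opt}=T(r)$.

For a failure probability $\delta\le1/20$, we write
$$L=d+\log(1/\delta),\qquad \lambda_n=L/n.$$
The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

**Why is the tail type not enough?** The extreme value type of $D$ can be changed by moving a mass much smaller than $1/p$, which no learner would notice. A uniform guarantee must use properties of the tail that show up in a finite sample. We develop these next.

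## 3 Basics of spherical tails

Write $Z=RV$, where $R=\|Z\|$ is independent of the uniform unit vector $V$. Let $\rho$ be a median of $R$, and define
$$S(s)=\Pr(R>s),\qquad K(x)=\Pr(V_1>x).$$
Then $T(t)=\mathbb E\,K(t/R)$. All constants in this section are absolute. The first lemma is a standard estimate for spherical caps.

**Lemma 1.** *On $[0,1)$ we have $K(x)=(1-x^2)^\beta\,\omega(x)$, where $\omega$ is nonincreasing, $\omega(0)=1/2$ and $\omega(x)\asymp1/(1+x\sqrt d)$. Moreover, $1/2-K(x)\asymp\min\{1,x\sqrt d\}$ for $x\ge0$.*

Define $\kappa$ by $K(\kappa)=0.45$, so that $\kappa\asymp1/\sqrt d$. Fix a large absolute constant $B$.

**Definition 1 (Balanced point).** A point $z$ is *balanced* for a sample of size $n$ if every closed halfspace with $z$ on its boundary contains

- (a) at least $(1/2-B\sqrt{\lambda_n})\,n$ sample points, and
- (b) at least $k/3$ of the $k$ sample points farthest from $z$, for every integer $k\in[BL,n]$.

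Ties in distance are broken by index. The conditions are semialgebraic, so a balanced point can be selected measurably when one exists.

**Lemma 2.** *There is a constant $A\ge1$ with the following property. Draw $n$ points from $D(z_*)$, where $\lambda_n\le c$. Let $S_n(s)$ be the fraction at distance more than $s$ from $z_*$. With probability at least $1-\delta/4$, the point $z_*$ is balanced,*
$$S_n(s)+\lambda_n\asymp S(s)+\lambda_n\quad\text{for all }s\in\mathbb R,\tag{2}$$
*and the distance $\Delta$ from any balanced point to $z_*$ satisfies*
$$\Delta\le C\rho\sqrt{\lambda_n/d},\tag{3}$$
$$S(s-\kappa\Delta)\le A\,(S(s)+\lambda_n)\quad\text{for all }s\in\mathbb R.\tag{4}$$
*If $T(r)\le1/8$, then (3) implies $\Delta\le Cr\sqrt{\lambda_n}$.*

Inequality (4) takes the place of a tail assumption. It says that the tail cannot fall sharply across a distance comparable to the estimation error, except where its mass is too small to be sampled.

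## 4 Analysis of optimal learners

Every theorem below holds for both classes and groups. The proofs are in the appendices.

### 4.1 Low dimensional case, known error level

Chaudhuri et al. choose $\mu$ to make the training data separable, which gives $\mathbf{opt}=0$ in their Weibull theorem for classes and $\mathbf{opt}=O(1/p)$ in their Gaussian theorem. We first let the learner use such information.

**Theorem 1 (Minimax error).** *Let $0\le\varepsilon\le1/8$ and $p\ge m\ge L$, and put*
$$\mathcal E=\varepsilon+\lambda_m^{(d+1)/2}+\lambda_p\,\lambda_m^{(d-1)/4}.$$
*There are constants $c,C$ depending only on $d$ such that:*

1. *For every learner there is an instance with $\mathbf{opt}\le\varepsilon$ on which $\mathbf{err}\ge c\,\mathcal E$ with probability greater than $\delta$.*
2. *Some learner, given $\varepsilon$ and $\delta$, achieves $\mathbf{err}\le C\mathcal E$ with probability at least $1-\delta$ on every instance with $\mathbf{opt}\le\varepsilon$.*

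Three consequences are worth drawing out, for fixed $\delta$. First, a learner that keeps $k\ge m$ randomly chosen majority examples is a learner with $p=k$. For $\varepsilon=0$, the best rate after balancing is thus $m^{-(d+3)/4}$. The full rate survives exactly when $k\gtrsim m^{(d+3)/4}$.

Second, the $O(1/p)$ error obtained for Gaussians does not require Gaussian or Gumbel tails. With $\varepsilon=1/p$, it is achievable for all $D$ if and only if $m\gtrsim p^{2/(d+1)}$. After balancing, the requirement rises to $m\gtrsim p^{4/(d+3)}$.

Third, each term has a geometric meaning. The minority center is uncertain by $m^{-1/2}$. A sideways error of this size costs $1/m$ in margin, and cuts a fraction $m^{-(d-1)/2}$ off a shell of mass $1/m$ that the minority sample has missed. A lengthwise error costs $m^{-1/2}$ in margin. The learner can pass this cost to the majority side, where only a shell of mass $1/p$ can hide. That shell loses a fraction $m^{-(d-1)/4}$.

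### 4.2 Low dimensional case, unknown error level

We now ask the learner to compete with $\mathbf{opt}$ without a bound on it.

**Theorem 2 (Price of adaptation).** *Let $p\ge m\ge L$. There are constants $c,C$ depending only on $d$ such that:*

1. *For every $\Lambda\ge1$ and every learner, there is an instance on which, with probability greater than $\delta$,*
$$\mathbf{err}\ge\Lambda\,\mathbf{opt}+\frac c\Lambda\,\lambda_m^{(d+3)/4}.$$
*This holds even if the learner is given $D$ and the majority centers.*
2. *Some learner that keeps only $m$ examples per group achieves $\mathbf{err}\le C(\mathbf{opt}+\lambda_m^{(d+3)/4})$ with probability at least $1-\delta$ on every instance.*

The learner in the second part replaces each subsampled group by a balanced point and separates these points with maximum margin. Unlimited majority data cannot improve its rate. So the extra majority examples improve the worst-case rate only when the learner also knows that the classes overlap very little.

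### 4.3 High dimensional case

The exponents above grow with $d$. The next result shows that the constants do not cancel this gain.

**Theorem 3 (Minority sample complexity).** *Let $d\ge2$ and $0<\varepsilon\le1/8$.*

1. *For every $\Lambda\ge1$ there is $c_\Lambda>0$, independent of $d$ and $p$, such that the following holds for $\varepsilon\le c_\Lambda$. A learner with $\mathbf{err}\le\Lambda\varepsilon$ with probability at least $0.95$ on all instances with $\mathbf{opt}\le\varepsilon$ needs $m\ge c_\Lambda\,d\,\varepsilon^{-2/(d+1)}$.*
2. *There is an absolute constant $C$ such that, if $m\ge Cd\,\varepsilon^{-2/(d+1)}$ and $p\ge m+C/\varepsilon$, some learner has $\mathbf{err}\le C\varepsilon$ with probability at least $0.95$ on all these instances.*

A PAC bound asks for order $d/\varepsilon$ minority examples. Once $d\ge\log(1/\varepsilon)$, Theorem 3 asks for only $O(d)$, whatever the tails.

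## 5 Analysis of the maximum-margin classifier

Suppose $r$ is the right endpoint of the distribution of $R$, so that the classes touch and $\mathbf{opt}=0$. This is the multivariate form of the choice $\mu=x_F$ in Theorem 4 of Chaudhuri et al.

We use the usual tail types for $Z_1$ (de Haan and Ferreira, 2006). The distribution is of *Weibull type* if $T(r-h)$ is regularly varying with positive index as $h\downarrow0$. It is of *Gumbel type* if, for some positive function $g$, we have $T(t+xg(t))/T(t)\to e^{-x}$ for all $x$ as $t\uparrow r$.

**Theorem 4.** *Let $\hat w$ be the direction of the hard-margin SVM trained on $m$ examples per minority group and $k\ge m$ per majority group. Let $\mathbf{err}^*=\inf_b\mathbf{err}(\hat w,b)$.*

1. *For every touching instance of Weibull type there is $c>0$ such that $\Pr(\mathbf{err}^*\ge c/m)\ge c$ for all $k\ge m\ge1$.*
2. *For every $d\ge2$ there is a touching instance of Gumbel type with $\mathbb E\,\mathbf{err}^*\ge m^{-1-o(1)}$, uniformly in $k\ge m$.*

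These instances are fixed as $m$ grows. The theorem covers training on all data, balanced subsampling and every rate in between. It also covers margin rebalancing, which changes only the bias (Lyu et al., 2025). Thus no sharper analysis of subsampled SVMs can beat the PAC exponent throughout either tail type. On the same instances, Theorem 2 with $\delta=m^{-d}$ gives expected error $O((\log m/m)^{(d+3)/4})$.

## 6 Discussion

The closest work is Chaudhuri et al. (2022), from which we take the model. The observation that imbalance pushes a separator towards the minority also appears in Wallace et al. (2011). Chatterji et al. (2022) proved that undersampling is minimax optimal under label shift for unrelated Lipschitz class densities, with excess risk of order $m^{-1/3}$. They left open what additional structure could offer. Our results answer this for shared spherical noise, and the answer depends on whether the error level is known.

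Other analyses treat particular classifiers in high-dimensional mixture models (Kini et al., 2021; Wang et al., 2022; Loffredo et al., 2024; Lyu et al., 2025). Ma et al. (2026) give minimax bounds for the regret of score-based classifiers under regularity conditions. Rates faster than the inverse sample size are known for plug-in rules under smoothness and margin conditions (Audibert and Tsybakov, 2007). Our bounds instead range over all radial distributions.

Our estimator builds on several earlier ideas. Condition (a) defines an approximate Tukey median (Tukey, 1975), and (3) follows its usual analysis, as in Chen et al. (2018). Compton and Valiant (2025) estimate a one-dimensional location by a point around which the sample looks balanced at all scales. Wang and Gao (2026) use order statistics at many scales to remove logarithmic factors under shape constraints. An ordering lemma in the appendix of Chaudhuri et al. uses the fact that the most extreme examples spread in all directions. Our contribution here is condition (b) and its consequence (4). The lower bounds apply the methods of Le Cam and Assouad (see Tsybakov, 2009) to new instances.

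The results have limits. They concern linear classifiers, and we make no claim that our learners are efficient when $d$ is large. The fast rates also depend on the symmetry: under central symmetry alone, no learner beats $1/m$ (Appendix B.1). It would be interesting to know whether they persist for elliptical noise of unknown shape.

---

# Appendices

- Appendix A proves Lemmas 1 and 2.
- Appendix B proves the lower bounds (B.1) and upper bounds (B.2) of Theorems 1 and 2, and then Theorem 3 (B.3).
- Appendix C proves Theorem 4.

## A Proofs for spherical tails

**Proof of Lemma 1.** The density of $V_1$ is $c_d(1-y^2)^{\beta-1}$, with $c_d\asymp\sqrt d$. Substituting $y^2=x^2+(1-x^2)\zeta$ in its integral over $[x,1]$ gives $K(x)=(1-x^2)^\beta\omega(x)$, where
$$\omega(x)=\frac{c_d}{2\beta}\,\mathbb E\,\big(\zeta+(1-\zeta)x^2\big)^{-1/2},\qquad\zeta\sim\mathrm{Beta}(1,\beta).$$
This function is nonincreasing, and $\omega(0)=K(0)=1/2$. It is at most $c_d/(2\beta x)$. By Jensen's inequality it is at least $\frac{c_d}{2\beta}(x^2+\frac1{\beta+1})^{-1/2}$. These bounds give the first claim. The second holds because the density is of order $\sqrt d$ on $[0,1/\sqrt d]$. ∎

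**Proof of Lemma 2.** We use the VC inequality in the following form. For $k$ iid points in $\mathbb R^d$, with probability at least $1-e^{-x}$, the empirical and true masses of every closed halfspace differ by at most $C_0\sqrt{(d+x)/k}$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality.

Take $z_*=0$ and order the points as $X_i=R_iV_i$ with $R_1\ge\dots\ge R_n$. The ordering depends only on the radii and the original indices, so the $V_i$ remain iid uniform. For $B$ large, each of the following events fails with probability at most $\delta/16$.

- **(E1)** For $X_1,\dots,X_n$, all halfspace deviations are at most $B\sqrt{\lambda_n}$. This is the VC inequality with $x=\log(16/\delta)$.
- **(E2)** For every $k\in[BL,n]$, all halfspace deviations for $V_1,\dots,V_k$ are at most $1/20$. Take $x=k/(800C_0^2)$ and sum over $k$.
- **(E3)** Relation (2) holds. By the quantile transform, $S_n(s)=F_n(S(s))$, where $F_n(x)$ is the fraction of $n$ iid uniform variables below $x$. At $x_j=2^jB\lambda_n\le1$, the Chernoff bound gives $F_n(x_j)\in[x_j/2,2x_j]$ except with probability $2e^{-2^jBL/8}$. Sum over $j\ge0$ and use monotonicity of $F_n$.

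Assume all three. By (E1) and (E2), the origin is balanced. Let $z=\Delta\nu$ be any balanced point, with $\|\nu\|=1$, and put $H=\{x:\nu^\top(x-z)\ge0\}$.

*Proof of (3).* The mass of $H$ is $T(\Delta)$. By (a), (E1) and Lemma 1,
$$2B\sqrt{\lambda_n}\ge\tfrac12-T(\Delta)\ge\tfrac12\big(\tfrac12-K(\Delta/\rho)\big)\ge c\min\{1,\Delta\sqrt d/\rho\}.$$
This gives (3) when $\lambda_n$ is small. If $T(r)\le1/8$, then $K(r/\rho)\le2T(r)\le1/4$. Hence $\rho\le r/\kappa\le Cr\sqrt d$, which gives the last claim of the lemma.

*Proof of (4).* We claim that
$$R_{10k}+\kappa\Delta\le R_k\qquad\text{whenever }BL\le k\le n/10.\tag{5}$$
Suppose this fails for some $k$. By (E2), at least $4k$ indices $i\le10k$ have $\nu^\top V_i\le-\kappa$. For each of them,
$$\|X_i-z\|\ge V_i^\top(X_i-z)\ge R_{10k}+\kappa\Delta>R_k.$$
So the $4k$ points farthest from $z$ are all at distance more than $R_k$ from $z$. Every $x\in H$ has $\|x\|\ge\|x-z\|$. Those of the $4k$ points that lie in $H$ therefore have norm more than $R_k$, and there are fewer than $k$ of them. This contradicts (b) and proves (5).

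Given $s$, take $k=\max\{nS_n(s)+1,\lceil BL\rceil\}$. If $10k\le n$, then $R_k\le s$, and (5) gives $nS_n(s-\kappa\Delta)\le10k$. If $10k>n$, the same bound is trivial. Thus $S_n(s-\kappa\Delta)\le C(S_n(s)+\lambda_n)$, and (2) turns this into (4). ∎

## B Proofs for optimal learners

In B.1 and B.2, constants may depend on $d$. In particular, $K(1-h)\asymp h^\beta$ for $h\in[0,1]$.

### B.1 Lower bounds in Theorems 1 and 2

Let $\mathrm{aff}(P,Q)=\int\sqrt{dP\,dQ}$. This affinity is multiplicative over products. By Le Cam's inequality (Tsybakov, 2009, Section 2.4), the two error probabilities of any test between $P$ and $Q$ sum to at least
$$1-\sqrt{1-\mathrm{aff}^2}\ \ge\ \mathrm{aff}^2/2.\tag{6}$$
Let $P_0$ have density $f^2$, where $f\ge0$ is radial, Lipschitz and compactly supported. Put $J=\frac12\int(\partial_1f)^2$. Then
$$\int f(x)f(x-z)\,dx=1-\tfrac12\int\big(f(x)-f(x-z)\big)^2dx\ge1-J\|z\|^2.$$
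So any two distributions $D,D'\ge(1-q)P_0$ satisfy
$$\mathrm{aff}(D(z),D'(z'))\ge1-q-J\|z-z'\|^2.\tag{7}$$

We specify an instance by $(D,u,\mu)$, with $u^\top\mu=\|\mu\|^2$ and $u\ne\mu$. Then $\psi=u-\mu$ is nonzero and orthogonal to $\mu$, and $v=2\mu-u$. We give the learner all four groups and count only its errors at the centers $-u$ and $v$. Each bound therefore applies to both settings.

Fix $P_0$ supported in the ball of radius $1/2$. Let $U_t$ be uniform on the sphere of radius $t$. Put $\xi=\sqrt{c_0\lambda_m}$ for a small constant $c_0$. We construct three pairs of instances. Within a pair $u$ is the same, so a given classifier has the same majority margin $\gamma$ on both instances.

**Pair 1: an uncertain direction.** Take $q=c_0\lambda_m$ and
$$D=(1-q)P_0+qU_1,\qquad u=\frac{e_1}{\sqrt{1-\xi^2}},\qquad\mu_\pm=\sqrt{1-\xi^2}\,e_1\pm\xi e_2.$$
Both instances have $r=1$ and $\mathbf{opt}=0$. Any unit $w$ has $w^\top\mu_\pm\le\sqrt{1-\xi^2}$ for one of the signs. On that instance, (1) gives
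$$\mathbf{err}\ge qK\big(\sqrt{1-\xi^2}\big)\ge cq\xi^{2\beta}\ge c\lambda_m^{(d+1)/2}.$$

For the other two pairs, take $u=2e_1$ and
$$\mu(r)=\tfrac12r^2e_1+r\sqrt{1-r^2/4}\;e_2.$$
This vector has norm $r$, satisfies $u^\top\mu(r)=r^2$, and is Lipschitz in $r\in[1/2,3/2]$.

**Pair 2: an unseen shell.** Take $q=c_0\lambda_p$. For $r\in\{1,1+2\xi\}$, use $\mu(r)$ and $D=(1-q)P_0+qU_r$. Again $\mathbf{opt}=0$ on both instances.

If $\gamma\le1+\xi$, the majority error on the second instance is at least $qK(\frac{1+\xi}{1+2\xi})$. If $\gamma>1+\xi$, then $\gamma'<1-\xi$ on the first instance by (1), and the minority error is at least $qK(1-\xi)$. So on one instance,
$$\mathbf{err}\ge cq\xi^\beta\ge c\lambda_p\lambda_m^{(d-1)/4}.$$

**Pair 3: an uncertain overlap.** Take $q=c_0\lambda_m$ and $\tau=c_1/\Lambda\le1/2$. For $r\in\{1,1-2\xi\}$, use $\mu(r)$ and the common distribution
$$D=(1-q)P_0+q(1-\tau)U_{1-2\xi}+q\tau U_1.$$
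The first instance has $\mathbf{opt}=0$. The second has $\mathbf{opt}=q\tau K(1-2\xi)\le Cq\tau\xi^\beta$.

If $\gamma\le1-\xi$, the error on the first instance is at least $cq\tau\xi^\beta$. Otherwise $\gamma'<1-3\xi$ on the second instance, where the error is then at least $\frac q2K(\frac{1-3\xi}{1-2\xi})\ge cq\xi^\beta$. For $c_1$ small, one of the instances therefore has
$$\mathbf{err}-\Lambda\,\mathbf{opt}\ge cq\xi^\beta/\Lambda\ge c\lambda_m^{(d+3)/4}/\Lambda.$$

**Indistinguishability.** In each pair the minority centers move by at most $C\xi$. By (7), each minority example has affinity at least $1-Cc_0\lambda_m$. Each majority example has affinity $1$ in Pairs 1 and 3, and at least $1-c_0\lambda_p$ in Pair 2. Since $L\le d\log(1/\delta)$, for small $c_0$ the full samples satisfy
$$\mathrm{aff}^2\ge e^{-Cc_0L}\ge\sqrt\delta.$$
No classifier escapes the displayed error bound on both instances of a pair. By (6), the learner suffers that bound on one of them with probability at least $\sqrt\delta/4>\delta$.

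Pair 3 proves Theorem 2(1). Pairs 1 and 2 give two of the terms in Theorem 1(1). When $\varepsilon>0$, a Gaussian instance with $T(r)=\varepsilon$ gives the remaining term. Choose the instance for the largest of the three terms. ∎

**Central symmetry is not enough.** In Pair 1, replace $U_1$ by the uniform distribution on $\{\pm e_1\}$. The weight $\mu$ still achieves zero error. Any $w$ has $w^\top\mu_\pm\le\sqrt{1-\xi^2}\,|w_1|$ for one of the signs, and one of the margins $\gamma,\gamma'$ is then at most this number. If $w_1\ne0$, an atom is misclassified. If $w_1=0$, at least half of the $P_0$ component of a group is misclassified. In both cases $\mathbf{err}\ge q/2\asymp\lambda_m$, and the testing argument applies for every $p$.

### B.2 Upper bounds in Theorems 1 and 2

We need two deterministic lemmas. Given estimates $\hat u,\hat v$, let $w_\alpha$ be the unit vector along $(1-\alpha)\hat u+\alpha\hat v$.

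**Lemma 3.** *Suppose $\|\hat u-u\|,\|\hat v-v\|\le\Delta\le r/2$, and put $r'=\sqrt{r^2-\Delta^2}$.*

- *For classes, any classifier with weight $w_{1/2}$ has $\gamma+\gamma'\ge2r'$.*
- *For groups and $\alpha\in[0,1]$, the classifier $w_\alpha^\top x$ has margin $\gamma$ on both majority groups and $\gamma'$ on both minority groups, and $(1-\alpha)\gamma+\alpha\gamma'\ge r'$.*

*Proof.* Let $z=(1-\alpha)u+\alpha v$, with $\alpha=1/2$ for classes. Then $z=\mu$ for classes and $z=\mu+(1-2\alpha)\psi$ for groups, so $\|z\|\ge r$. The vector $z$ lies within $\Delta$ of a positive multiple of $w_\alpha$. Hence $w_\alpha^\top z>0$, and the component of $z$ orthogonal to $w_\alpha$ has norm at most $\Delta$. Thus $w_\alpha^\top z\ge r'$, which gives both claims. ∎

Below, $dx^\beta$ stands for $\beta x^{\beta-1}dx$.

**Lemma 4.** *Let $\ell>0$ and $t\in[\ell/2,2\ell]$. Then*
$$T(t)\asymp\int_0^1S(t+\ell x)\,dx^\beta.\tag{8}$$
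*If also $0\le g\le\ell/2$ and $t-g\ge\ell/2$, then*
$$T(t-g)\le CT(t)+C\int_0^{2g/\ell}S(t-g+\ell x)\,dx^\beta.\tag{9}$$

*Proof.* Put $\Phi(y)=\min\{1,y_+/\ell\}^\beta$. Then $K(t/R)\asymp(1-t/R)_+^\beta\asymp\Phi(R-t)$, and $\mathbb E\,\Phi(R-t)$ is the integral in (8). Considering $y>g$ and $y\le g$ separately gives
$$\Phi(y+g)\le2^\beta\Phi(y)+\Phi(\min\{y+g,2g\}).$$
Put $y=R-t$ and take expectations to obtain (9). ∎

**Estimating the centers.** We may assume that $T(r)\le1/8$ and that $\lambda_m$ is below a small constant. Otherwise the upper bounds hold trivially for large $C$.

For $n\in\{m,p\}$, let $h_n$ be the largest $h\in[0,r\sqrt{\lambda_n}]$ such that $S(s-h)\le A(S(s)+\lambda_n)$ for all $s$. It exists because $S$ is right-continuous, and $h_p\le h_m$.

On the event of Lemma 2, the error $\Delta$ of a balanced point satisfies $\min\{\kappa\Delta,r\sqrt{\lambda_n}\}\le h_n$ and $\Delta\le Cr\sqrt{\lambda_n}$. So $\Delta\le\Delta_n:=C_1h_n$ for a constant $C_1$. Iterating the inequality that defines $h_n$ a bounded number of times gives
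$$\Delta_p\le\Delta_m\le C_1r\sqrt{\lambda_m},\qquad S(s-4\Delta_n)\le C(S(s)+\lambda_n)\quad\text{for all }s.\tag{10}$$
The numbers $\Delta_n$ are used only in the analysis.

Let $0\le g\le2\Delta_m$ and apply Lemma 4 with $\ell=t=r$. By (9),
$$T(r-g)\le CT(r)+CS(r-g)(g/r)^\beta.$$
By (10), $S(r-g)\le C(S(r+g)+\lambda_m)$. By (8), $S(r+g)(g/r)^\beta\le CT(r)$. Therefore
$$T(r-g)\le C\big(T(r)+\lambda_m(g/r)^\beta\big)\qquad\text{for }0\le g\le2\Delta_m.\tag{11}$$

Both learners take $-\hat u$ and $\hat v$ to be balanced points of their samples from $D(-u)$ and $D(v)$. We work on the two events of Lemma 2, which hold together with probability at least $1-\delta/2$. If a step is undefined outside these events, the output is arbitrary.

**Proof of Theorem 2(2).** Use $m$ examples for each estimate. Output the maximum-margin separator of the estimated centers, which are $-\hat u,\hat v$ for classes and $\pm\hat u,\pm\hat v$ for groups.

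The optimal classifier has margin at least $r-\Delta_m$ at these points, so the output does too. Its margins at the true centers are then at least $r-2\Delta_m$. By (10) and (11), its error is at most $C(T(r)+\lambda_m^{1+\beta/2})$. Finally, $1+\beta/2=(d+3)/4$. ∎

**Proof of Theorem 1(2).** Now use all $p$ examples for $\hat u$. Put
$$\eta=\varepsilon+\lambda_m^{\beta+1},\qquad r'=\sqrt{r^2-\Delta_m^2},\qquad\hat r=\|\hat u+\hat v\|/2.$$
Then $|\hat r-r|\le\Delta_m$. Also $r-r'\le\Delta_m^2/r\le\min\{\Delta_m,Cr\lambda_m\}$, so (11) gives
$$T(r')\le C\eta.\tag{12}$$

*Step 1: estimating the tail.* Let $\hat S(s)$ be the fraction of the sample from $D(-u)$ at distance more than $s$ from $-\hat u$. Then $S_p(s+\Delta_p)\le\hat S(s)\le S_p(s-\Delta_p)$. By (2) and (10), there is a constant $B_1$ with
$$\hat S(s)\le B_1\big(S(s+\Delta_p)+\lambda_p\big),\qquad S(s-\Delta_p)\le C\big(\hat S(s)+\lambda_p\big).$$
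So the observable function $F=(\hat S-B_1\lambda_p)_+$ satisfies
$$F(s)\le B_1S(s+\Delta_p),\qquad S(s-\Delta_p)\le C(F(s)+\lambda_p)\quad\text{for all }s.\tag{13}$$

*Step 2: choosing the majority margin.* Let $\hat t$ be the smallest $t\ge(1-6C_1\sqrt{\lambda_m})\,\hat r$ such that
$$\int_0^1F(t+\hat rx)\,dx^\beta\le B_2\eta.\tag{14}$$
The integral is continuous in $t$. We check that $t=r'-\Delta_p$ meets both requirements when the constant $B_2$ is large. It meets the first because $r'-\Delta_p\ge\hat r-3\Delta_m$ and $r\le2\hat r$. It meets the second because, by (13), (8) and (12),
$$\int_0^1F(r'-\Delta_p+\hat rx)\,dx^\beta\le B_1\int_0^1S(r'+\hat rx)\,dx^\beta\le CT(r')\le C\eta.$$
Hence
$$r-Cr\sqrt{\lambda_m}\le\hat t\le r'-\Delta_p.\tag{15}$$

*Step 3: the classifier.* We arrange that
$$\gamma\ge\hat t-\Delta_p\qquad\text{and}\qquad\gamma'\ge r'.\tag{16}$$
For classes, output $w_{1/2}^\top(x+\hat u)-\hat t$. Then $|\gamma-\hat t|\le\Delta_p$. So $\gamma\le r'$ by (15), and Lemma 3 gives $\gamma'\ge r'$.

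For groups, output $w_\alpha^\top x$ for the largest $\alpha\in[0,1]$ with $w_\alpha^\top\hat u\ge\hat t$. This $\alpha$ exists and is positive, since $w_0^\top\hat u\ge\|u\|-\Delta_p>r-\Delta_p\ge\hat t$. The first part of (16) follows at once. If $\alpha=1$, Lemma 3 gives the second. If $\alpha<1$, then $w_\alpha^\top\hat u=\hat t$ by continuity. So $\gamma\le r'$, and Lemma 3 again gives $\gamma'\ge r'$.

*Step 4: the errors.* By (12) and (16), the minority error is at most $C\eta$. For the majority, put $g=r-\hat t+\Delta_p$. By (15), $0\le g\le Cr\sqrt{\lambda_m}$. Apply (9) with $t=r$ and $\ell=\hat r$, followed by (13) and (14):
$$T(\gamma)\le T(r-g)\le C\varepsilon+C\int_0^{2g/\hat r}\big(F(\hat t+\hat rx)+\lambda_p\big)\,dx^\beta\le C\eta+C\lambda_p\lambda_m^{\beta/2}.$$
The right side is at most $C\mathcal E$. ∎

### B.3 Higher-dimensional case

Constants are now absolute, and $\delta=1/20$.

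**Proof of Theorem 3(1).** Let $P_0$ have density proportional to $(1-\|x\|^2)_+^d$. This is the distribution of the first $d$ coordinates of a uniform unit vector in $\mathbb R^{3d+2}$. For $X\sim P_0$ we have $1-\|X\|^2\sim\mathrm{Beta}(d+1,d/2)$. So the constant in (7) satisfies
$$J=\frac d2\,\mathbb E\frac{\|X\|^2}{(1-\|X\|^2)^2}\le\frac d2\cdot\frac{(3d/2)(3d/2-1)}{d(d-1)}\le2d.$$
Take $q=1/(100m)$ and $D=(1-q)P_0+qU_1$. Then $T=(1-q)\tilde K+qK$, where $\tilde K$ is the cap function in dimension $3d+2$. Choose $r\in(0,1)$ with $T(r)=\varepsilon$, and put
$$x=1-r^2,\qquad y=dr^2/x,\qquad\Delta^2=\Lambda^4x/d.$$
Since $x=(1+y/d)^{-1}$ and $3d+2\le4d$, Lemma 1 gives
$$\varepsilon\ge\tilde K(r)/2\ge ce^{-2y}/(1+2\sqrt y).$$
So $\varepsilon\le c_\Lambda$ forces $y>4\Lambda^4$, that is, $r>2\Delta$. Lemma 1 also shows that $T(t)/(1-t^2)^\beta$ is nonincreasing on $[0,1)$. As $\beta\ge d/4$,
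$$T\big(\sqrt{r^2-\Delta^2}\big)\ge(1+\Lambda^4/d)^\beta\varepsilon\ge(1+\Lambda^4)^{1/4}\varepsilon>\Lambda\varepsilon.\tag{17}$$

For $\sigma\in\{\pm1\}^{d-1}$, consider the instance
$$\mu_\sigma=\Big(\sqrt{r^2-4\Delta^2},\ \frac{2\Delta\,\sigma}{\sqrt{d-1}}\Big),\qquad u=\frac{r^2e_1}{\sqrt{r^2-4\Delta^2}}.$$
Each has $\mathbf{opt}=\varepsilon$. Estimate $\sigma$ by the signs of the last $d-1$ coordinates of the learner's weight $w$.

Suppose at least a quarter of these signs are wrong. Dropping the corresponding terms and applying Cauchy–Schwarz gives $w^\top\mu_\sigma\le\sqrt{r^2-\Delta^2}$. The learner then fails, by (1) and (17).

So for every $\sigma$, the expected fraction of wrong signs is at most $1/4+1/20=0.3$. Averaging over $\sigma$ and over coordinates, we find two sign vectors that differ in one coordinate and can be tested with error probabilities summing to at most $0.6$. By (6), their samples have $\mathrm{aff}^2\le0.84$.

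These two instances have the same majority distributions, and their minority centers differ by $8\Delta/\sqrt{d-1}$. By (7),
$$\mathrm{aff}^2\ge1-4m(q+256\Delta^2)=0.96-1024\,m\Delta^2.$$
Hence $m\Delta^2\ge c$, which means $mx\ge cd/\Lambda^4$.

Finally, $\varepsilon\ge qK(r)\ge cx^\beta/(m\sqrt d)$. Since $(C\sqrt d)^{1/\beta}$ is bounded in $d$, this gives $x\le C(m\varepsilon)^{1/\beta}$. Combining the two bounds,
$$m\ge(cd/\Lambda^4)^{\beta/(\beta+1)}\,\varepsilon^{-1/(\beta+1)}.$$
The claim follows from $1/(\beta+1)=2/(d+1)$ and $d^{2/(d+1)}\le2$. ∎

**Proof of Theorem 3(2).** Estimate each center by a balanced point of $m$ examples. Let $\Delta$ be the larger of the two errors, and write $\lambda=\lambda_m$. With probability at least $1-\delta/2$, both (3) and (4) hold for $\Delta$, and $\Delta\le r/2$. Put
$$r'=\sqrt{r^2-\Delta^2},\qquad r_1=\sqrt{r^2+d\Delta^2}.$$

*Step 1: bounding $T(r')$.* We show that $T(r')\le C\varepsilon$, and may assume $\Delta>0$. For $R\ge r_1$ we have $(R^2-r'^2)/(R^2-r^2)\le1+1/d$. As $r'\ge r/2$, Lemma 1 gives $K(r'/R)\le CK(r/R)$ for these $R$. Splitting at $R=r_1$, we get
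$$T(r')\le C\varepsilon+CS(r')K(r/r_1).$$
We also have $\Pr(R\ge r_1)K(r/r_1)\le T(r)\le\varepsilon$.

If $\rho\ge r_1$, then $K(r/r_1)\le2\varepsilon$ and we are done. Otherwise (3) gives $d\Delta^2\le C\lambda r_1^2$, so $K(r/r_1)\le(C\lambda)^\beta$. There are two cases.

- If $r_1-r'\le\kappa\Delta$, then (4) gives $S(r')\le A(S(r_1)+\lambda)$.
- Otherwise $\kappa\Delta<r_1-r'\le(d+1)\Delta^2/r_1$. This forces $Cd^2\lambda\ge1\ge S(r')$.

In both cases,
$$T(r')\le C\varepsilon+Cd^2\lambda(C\lambda)^\beta\le C\varepsilon+(C\lambda)^{\beta+1}.$$
By the assumption on $m$, this is at most $\eta:=C_2\varepsilon$ for an absolute constant $C_2\ge1$. We may assume $\eta\le1/20$, since otherwise the claim is trivial.

*Step 2: choosing the classifier.* Consider $\theta_\alpha=(1-\alpha)\theta_0+\alpha\theta_1$ for $\alpha\in[0,1]$. For groups, take $\theta_0(x)=\hat u^\top x$ and $\theta_1(x)=\hat v^\top x$. For classes, take $\theta_0\equiv-1$ and $\theta_1(x)=w_{1/2}^\top(x+\hat u)$.

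Let $G(\alpha)$ be the mass of $\{\theta_\alpha>0\}$ under $D(-u)$, which is the majority error. It is continuous, and $G(0)\le\eta$. By Lemma 3, the minority error is at most $\eta$ whenever $G(\alpha)>\eta$, because then $\alpha>0$ and $\gamma<r'$. The same holds at $\alpha=1$, where for classes we use $\gamma\le\Delta\le r'$.

Let $\hat G$ be the empirical version of $G$ on the $p-m$ unused examples from $D(-u)$. Output $\theta_{\hat\alpha}$, normalized, for the largest $\hat\alpha$ with $\hat G(\hat\alpha)\le4\eta$.

Let $\alpha_1$ be the largest point with $G\le2\eta$. Let $\alpha_2$ be the smallest point with $G=8\eta$, if there is one. Condition on $\hat u,\hat v$. Since $p-m\ge C/\varepsilon$, the Chernoff bound gives, with probability at least $1-\delta/2$,
$$\hat G(0)\le2\eta,\qquad\hat G(\alpha_1)\le4\eta,\qquad\hat G(\alpha_2)>6\eta.$$
The second inequality gives $\hat\alpha\ge\alpha_1$. So either $\hat\alpha=1$ or $G(\hat\alpha)\ge2\eta$, and the minority error is at most $\eta$.

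For $\alpha\ge\alpha_2$, the function $\theta_{\alpha_2}$ is a convex combination of $\theta_0$ and $\theta_\alpha$. Hence $\hat G(\alpha_2)\le\hat G(0)+\hat G(\alpha)$, which gives $\hat G(\alpha)>4\eta$. So $\hat\alpha<\alpha_2$, and the majority error is at most $8\eta$. If $\alpha_2$ does not exist, then $G<8\eta$ throughout. ∎

## C Proofs for the maximum-margin classifier

**Proof of Theorem 4.** Scale and rotate so that $\mu=e_1$ and, for groups, $\psi=\|\psi\|e_2$. Write each example as its center minus $yZ$. The noise vectors $Z$ are iid from $D$ and lie in the unit ball. For a group $j$, let $H_j(w)$ be the largest value of $w^\top Z$ in its sample. The direction $\hat w$ maximizes
$$M(w)=\min_{i:\,y_i=1}w^\top x_i-\max_{i:\,y_i=-1}w^\top x_i$$
over unit vectors.

Put $\nu_\alpha=\cos\alpha\,e_1+\sin\alpha\,e_2$, and define
$$\mathrm{Cap}(\alpha,\chi)=\{z:\|z\|\le1,\ \nu_\alpha^\top z>\cos\chi\}.$$
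This cap has mass $Q(\chi)=T(\cos\chi)$. Its closure is the convex hull of its spherical part. So, for small angles, if a unit vector $w$ is within angle $\chi'$ of $\nu_\alpha$, every $z$ in the cap has $w^\top z\ge\cos(\chi+\chi')$.

The function $Q$ is continuous, vanishes at $0$ and is positive for $\chi\in(0,\pi]$. Choose $\phi$ with $Q(19\phi)=c_0/m$. Taking the constant $c_0\le1/4$ small makes $\phi$ as small as we need, for all $m$. We show that
$$\Pr\big(\mathbf{err}^*\ge Q(\phi)\big)\ge(mQ(\phi))^2/8.\tag{18}$$
Note that a sample of size at least $m$ hits a given cap of angle $\phi$ with probability at least $mQ(\phi)/2$.

**Case 1: classes.** Here $M(w)=2w^\top e_1-H_{\rm maj}(w)-H_{\rm min}(w)$. Consider the event that

- the majority noise hits $\mathrm{Cap}(0,\phi)$, and
- the minority noise hits $\mathrm{Cap}(-10\phi,\phi)$ and misses $\mathrm{Cap}(10\phi,19\phi)$.

The miss has probability at least $1/2$. The last two caps are disjoint, so conditioning on the miss only raises the chance of the minority hit. The event therefore has at least the probability in (18).

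On this event, every unit $w$ with $w^\top e_1>\cos\phi$ has
$$M(w)\le2-\cos2\phi-\cos12\phi\le74\phi^2,$$
whereas
$$M(\nu_{10\phi})\ge2\cos10\phi-1-\cos19\phi=80.5\,\phi^2-O(\phi^4).$$
So $\hat w^\top\mu\le\cos\phi$, and (1) gives (18).

**Case 2: groups.** Here
$$M(w)=\sum_{y=\pm1}\min\{w^\top u-H_{y,\rm maj}(w),\ w^\top v-H_{y,\rm min}(w)\}.$$
Define the small angle $\alpha$ by $\|\psi\|\sin\alpha=3\phi^2$. Consider the event that the noise of each majority group hits $\mathrm{Cap}(0,\phi)$, and that the noise of both minority groups misses $\mathrm{Cap}(\alpha,4\phi)$. The miss has probability at least $1-2c_0\ge1/2$, so this event also has at least the probability in (18). On it,
$$M(\nu_\alpha)\ge2\min\{\cos\alpha+3\phi^2-1,\ \cos\alpha-3\phi^2-\cos4\phi\}=6\phi^2-O(\phi^4).$$

Suppose that $\mathbf{err}^*<Q(\phi)$. Then for some $b$, all four margins $\hat w^\top u\pm b$ and $\hat w^\top v\pm b$ exceed $\cos\phi$. It follows that $\hat w^\top e_1>\cos\phi$ and $\hat w^\top u=2\hat w^\top e_1-\hat w^\top v<2-\cos\phi$. Hence
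$$M(\hat w)\le2(2-\cos\phi-\cos2\phi)\le5\phi^2.$$
This contradicts the optimality of $\hat w$ and proves (18).

**Weibull type.** We have $1-\cos19\phi\le361(1-\cos\phi)$. Regular variation then gives $Q(\phi)\ge cQ(19\phi)=cc_0/m$. The first part of the theorem follows from (18).

**Gumbel type.** Define the radial distribution by $S(1-t)=\exp(-\log^2t)$ for $0<t\le1$, and put $g_t=t/(2\log(1/t))$. For fixed real $x$, the ratio $S(1-t+xg_t)/S(1-t)$ tends to $e^{-x}$ as $t\downarrow0$. For $x\ge0$ it is at most $e^{-x}$, because $\log\frac1{t-y}\ge\log\frac1t+\frac yt$ for $0\le y<t$.

The derivative of $K(\frac{1-t}{1-t+y})$ in $y$ is $(C+o(1))\,y^{\beta-1}$, uniformly over $0<y<t$. Integration by parts and dominated convergence give
$$T(1-t)=(C+o(1))\int_0^tS(1-t+y)\,y^{\beta-1}dy=(C'+o(1))\,g_t^\beta\,S(1-t).$$
Since $g_{t-xg_t}/g_t\to1$, we get $T(1-t+xg_t)/T(1-t)\to e^{-x}$. So the instance is of Gumbel type.

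The same formula gives $\log T(1-t)\sim-\log^2t$. Therefore $\log Q(\phi)\sim\log Q(19\phi)\sim-\log m$. By (18),
$$\mathbb E\,\mathbf{err}^*\ge m^2Q(\phi)^3/8=m^{-1-o(1)},$$
and this bound does not depend on $k$. ∎
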